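# Storage Limits on the Convergence of Sub-Sampled Matrix Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampled algorithms approximate an $n\times n$ matrix $A$ from fresh Gaussian sketches $U^TAV$ of size $s\times s$. They converge linearly when the full iterate is stored. This work shows that the storage is necessary, even with exact data and unlimited computation.

Fix $0<\beta\le 1$, let $n$ be large, and let $s\le n^{1-\beta}$. Consider any algorithm that reads $T\le\exp(n^{\beta/5})$ isotropic sub-samples and keeps at most $n^2\log n$ bits between them. Its worst case error is at least $(nT)^{-C/\beta}$ for a single entry of $A$, a well-conditioned linear system, or a low rank approximation. Reaching a sufficiently small error $\epsilon$ in polynomially many iterations requires $\Omega(n^2\log(1/\epsilon))$ bits, which is the cost of storing the whole matrix. A corresponding bound is proved for adaptively chosen sampling covariances of bounded condition number.

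These results follow from one theorem: outside a set of very small volume, the output probabilities of the algorithm are nearly Lipschitz functions of $A$.

## 1 Introduction

Randomized matrix algorithms are often chosen for their small footprint. Sampled algorithms read $AV\in\mathbb R^{n\times s}$ at each iteration. The sub-sampled algorithms developed by Azzam [2] read only $U^TAV\in\mathbb R^{s\times s}$, where $U,V\sim\mathcal N(0,1)^{n\times s}$. The basic update and its rate [2, Section 2.2] are

$$B_{t+1}=B_t+UU^+(A-B_t)VV^+,\qquad \mathbf E\|A-B_T\|_F^2=\Big(1-\frac{s^2}{n^2}\Big)^T\|A-B_0\|_F^2. \tag{1.1}$$

The data in (1.1) is small, but the iterate has $n^2$ entries. Chapter 4 of [2] therefore compresses the iterate after every update. The resulting bound [2, Theorem 22] contains an error term that does not decay. It is natural to ask whether a better compression, or a different update, can converge linearly in small storage to a small object such as $A^{-1}e_1$ or the best rank $l$ approximation $A_l$.

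The answer is negative even when the object is one entry. The table gives the cost of finding $A_{11}$ to error $\epsilon\le1/n$, for entries in $[-1,1]$, isotropic Gaussian directions, $s\le n^{1-\beta}$ and large $n$. The last row is the new result.

| Data | Storage in bits | Iterations |
|---|---|---|
| Samples $AV$ | $O(n\log(1/\epsilon))$ | $O((n/s)\log(1/\epsilon))$ suffice |
| Sub-samples | $O(n^2\log(1/\epsilon))$ | $O((n/s)^2\log(1/\epsilon))$ suffice |
| Sub-samples | $O(\log(1/\epsilon))$ | $O(n^2/\epsilon^2)$ suffice |
| Sub-samples | at most $n^2\log n$ | $\min\{\epsilon^{-c\beta}/n,\ \exp(n^{\beta/5})\}$ are necessary |

Section 2 proves the smoothness theorem behind this bound. Section 3 applies it to matrix, inverse and low rank approximation, and identifies three regimes where it determines the number of attainable digits up to a constant factor.

### 1.1 Work and Storage Estimates

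The two costs are the number $T$ of iterations and the number $M$ of bits kept between iterations. A parameter $\kappa\ge1$ controls how far the sampling distribution may be adapted.

**Algorithm 1** Generic Sub-Sampled Algorithm

*Require:* a set of at most $2^M$ states and an initial state $w_0$.

For $t=1,\dots,T$:

1. From $t$ and the current state, choose covariances $\kappa^{-1}I_n\preceq\Sigma_1,\Sigma_2\preceq I_n$.
2. Draw $U,V\in\mathbb R^{n\times s}$ with independent columns from $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ respectively.
3. Read $U$, $V$ and $U^TAV$ exactly.
4. Choose the next state from $t$, the current state and this data, by any randomized Borel rule.

*Return* an output computed from the final state.

Isotropic sampling is the case $\kappa=1$. It includes (1.1) followed by any compression whose result fits in $M$ bits. Old directions are available only if they have been stored. The accelerated schemes of [2] read one-sided samples, so they are outside this model.

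### 1.2 Relationship to Results in Literature

Over finite fields, Raz [11] proved that learning parities requires quadratic memory or exponentially many samples. Extensions cover quadratic polynomials [3, 7]. Those arguments use the fact that a new observation is almost unpredictable from the stored state. This fails over the reals, where averaging already gives polynomial accuracy.

The closest results concern regression with $D$ unknowns and isotropic Gaussian rows. Sharan, Sidford and Valiant [13] proved that $D^2/4$ bits force $\Omega(D\log\log(1/\epsilon))$ samples for suitably small $\epsilon$. A recent preprint [10] proves $\Omega(D\log(1/\epsilon))$ for exact observations and $O(D^2)$ bits. Related space bounds appear in [5]. The bounds of [10, 13] allow more storage per unknown than is allowed here, but they are compatible with linear convergence. The present bound is polynomial in $1/\epsilon$ and holds for a single coordinate. Exponential tradeoffs for a different problem, convex feasibility, appear in [14].

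Two ingredients have precedents. Moment estimates with independent copies are used in [10, 13], and inductions over nested time windows are used in [4, 14].

The particular difficulty here comes from the small footprint. A rank one sub-sample is described by only $2n+1$ numbers. An algorithm can keep many of them to high precision and combine them with data arriving much later, so they cannot be treated as noisy observations. The proof shows that in any time window, at most $n/4$ iterations matter at very fine scales.

### 1.3 Notation

Logarithms are natural, $^+$ denotes the pseudo-inverse, and $C,c>0$ are absolute constants. Volume means Lebesgue measure, and $Q=[-1,1]^{n\times n}$. Balls of matrices, or of tuples of matrices, are taken in the Frobenius norm.

The following are **standing assumptions** for all results, with $K$ an integer that may be chosen freely:

$$0<\beta\le1,\qquad n\ge n_0(\beta),\qquad s\le n^{1-\beta},\qquad \log T\le n^{\beta/5},\qquad 2\le K\le n^{\beta/4}. \tag{1.2}$$

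The results are stated in terms of

$$b_0=\log n+\frac M{n^2}+Ks\log\kappa,\qquad d=\Big\lceil\frac{\log(nT)}{\log K}\Big\rceil .$$

The proofs also use

$$k=\lfloor n/4\rfloor,\quad m=Kk,\quad b=1000\,b_0,\quad \Gamma=2k^2b,\quad \Delta=14skb+4m\log(nT).$$

The quantity $\Gamma$ will measure gains and $\Delta$ will measure losses. By (1.2), $2s\le k$ and

$$4^M\kappa^{nsm}\le e^{\Gamma/4},\qquad \frac{dK\Delta}{\Gamma}=O\big(n^{-\beta/2}+n^{-1/10}\big). \tag{1.3}$$

## 2 Smoothness of Bounded Storage Algorithms

### 2.1 Programs and Filters

Call $g=(U,V)$ *regular* if $\|U\|_2,\|V\|_2\le3\sqrt n$. A standard Gaussian $n\times s$ matrix has norm above $\sqrt n+\sqrt s+x$ with probability at most $e^{-x^2/2}$ [6]. Since $\Sigma_i\preceq I_n$, discarding every run that contains an irregular pair changes probabilities by at most $2Te^{-n/2}$.

In state $w$ at time $t$, the pair $g$ has a density $p_{t,w}\le\kappa^{ns}$ with respect to the standard Gaussian law. Absorbing this density into the transition probabilities gives the following object.

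**Definition 1.** A *program* is a sequence of at most $nT$ nonnegative Borel matrix functions $P_t(g,Y)$, with $Y\in\mathbb R^{s\times s}$, whose rows and columns are indexed by the states. Each $P_t$ vanishes for irregular $g$. Its row $w$ sums to at most $p_{t,w}(g)$, where $p_{t,w}\le\kappa^{ns}$ is a probability density with respect to the standard Gaussian law.

For the rest of Section 2 the pairs $g_t=(U_t,V_t)$ are independent and standard Gaussian.

A *window* $I$ is an interval of times. It is useful to give each time its own input matrix $S_t\in\mathbb R^{n\times n}$ and its own offset $E_t\in\mathbb R^{s\times s}$. For $z=(S_t,E_t)_{t\in I}$ define the ordered product

$$F_I(z)=\prod_{t\in I}\mathbf E\,P_t(g_t,\ U_t^TS_tV_t+E_t).$$

Every factor has row sums at most one. Write $z+A$ for the result of adding $A$ to every $S_t$.

Let $\nu$ be the probability measure on $\mathbb R^{n\times n}$ whose entries are independent with density $(1-\cos x)/(\pi x^2)$. The density of $\nu$ is at least $7^{-n^2}$ on $Q$. It is the square of a real function $\varphi\in L^2$ whose Fourier transform is supported in $[-\frac12,\frac12]^{n\times n}$.

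**Definition 2.** A *filter* on $I$ is a finite complex measure $a$ on the space of variables $z$, and $\|a\|$ is its total variation. Products of filters are convolutions, and $1$ is the unit mass at zero. The *effect* of $a$ is

$$[a]=\sup_z\int\|(a*F_I)(z+A)\|_\infty\,d\nu(A),$$

where $\|\cdot\|_\infty$ is the largest absolute row sum.

The effect is a seminorm, and Fubini's theorem gives

$$[aa']\le[a]\,\|a'\|. \tag{2.1}$$

A filter extends to a larger window by not shifting the additional variables. This does not increase its effect, because the additional factors of $F_I$ have norm at most one.

For frequencies $\tau=(\tau_t)_{t\in I}$ with $\tau_t\in\mathbb R^{s\times s}$, and for $H\subset I$, put

$$\tau_H=(\tau_t)_{t\in H},\qquad \omega_H=\omega_H(g,\tau)=\sum_{t\in H}U_t\tau_tV_t^T .$$

For regular pairs,

$$\|\omega_H\|_F\le9n\sum_{t\in H}\|\tau_t\|_F. \tag{2.2}$$

The *symbol* of $a$ is the following function of $\tau$ and of regular pairs:

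$$\hat a(g,\tau)=\int\exp\Big(-i\sum_{t\in I}\langle\tau_t,\ U_t^TS_tV_t+E_t\rangle_F\Big)\,da(z).$$

For fixed $g$, a filter acts only through its image under $z\mapsto(U_t^TS_tV_t+E_t)_t$, and the symbol is the Fourier transform of that image. Hence **a filter with zero symbol has zero effect**. Symbols multiply when filters are multiplied.

Two kinds of filter will be used. A measure $\mu$ on the offsets $(E_t)_{t\in H}$ has symbol $\hat\mu(\tau_H)$. A measure $\mu$ on $\mathbb R^{n\times n}$, applied as a common shift to the matrices $(S_t)_{t\in H}$, has symbol $\hat\mu(\omega_H)$.

### 2.2 Mathematical Preliminaries

The first lemma is a classical construction [12, Section 2.6].

**Lemma 3 (Cutoffs).** *Given $J$ balls of radius $r$ in $\mathbb R^D$, there is a measure of total variation at most $2\sqrt J$ whose Fourier transform equals one on these balls and vanishes outside the concentric balls of radius $(2D+1)r$.*

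*Proof.* Let $\mathcal U$ be the union of the concentric balls of radius $(D+1)r$, and let $\mathcal V$ be the ball of radius $Dr$ about zero. The function $1_{\mathcal U}*1_{\mathcal V}/\mathrm{vol}(\mathcal V)$ has the required values. By Cauchy–Schwarz and Plancherel, its inverse transform has $L^1$ norm at most $(\mathrm{vol}\,\mathcal U/\mathrm{vol}\,\mathcal V)^{1/2}\le\sqrt{eJ}$. □

Let $\ell_t^X$ be the cutoff filter for the ball $\|\tau_t\|_F\le X$, and let $h_t^X=1-\ell_t^X$. Their norms are at most $2$ and $3$. The symbol of $\ell_t^X$ vanishes for $\|\tau_t\|_F>3n^2X$. Therefore

$$\ell_t^Xh_t^{X'}\text{ has zero symbol whenever }X'\ge3n^2X. \tag{2.3}$$

A set used as a subscript of $\ell$ or $h$ denotes the product over that set.

The next lemma is the only place where the storage bound enters.

**Lemma 4 (Orthogonality).** *Let $H\subset I$ with $|H|\le m$. Suppose the symbol of $a$ vanishes unless $\tau_H\in\mathcal S$ and $\|\omega_{I\setminus H}\|_F\le r$. Say that independent draws $g_H,g'_H$ collide if all their pairs are regular and*

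$$\|\omega_H(g,\tau)-\omega_H(g',\tau')\|_F\le2r+2n\quad\text{for some }\tau,\tau'\in\mathcal S.$$

*If collision is contained in an event of probability at most $q$, then $[a]\le e^{\Gamma/4}\|a\|\sqrt q$.*

*Proof.* Fix $z$ and one entry of $(a*F_I)(z+A)$. Write this entry as $\mathbf Ef_{g_H}(A)$, where $f_{g_H}$ has been averaged over the pairs outside $H$ only. Then $|f_{g_H}|\le\|a\|\kappa^{nsm}$, and $f_{g_H}=0$ unless $g_H$ is regular.

Let $\Omega$ be the closed $r$-neighborhood of $\omega_H(g,\mathcal S)$. Take a Schwartz function $\mu$ on $\mathbb R^{n\times n}$ whose transform vanishes on $\Omega$. Convolving $f_{g_H}$ with $\mu$ multiplies the symbol by $\hat\mu(\omega_I)$. The product is zero for this $g_H$ and all regular values of the other pairs, so $\mu*f_{g_H}=0$. Thus the distributional Fourier transform of $f_{g_H}$ is supported in $\Omega$.

The transform of $f_{g_H}\varphi\in L^2$ is then supported within distance $n/2$ of $\Omega$. By Plancherel's theorem, $f_{g_H}$ and $f_{g'_H}$ are orthogonal in $L^2(\nu)$ unless the draws collide. Hence

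$$\int|\mathbf Ef_{g_H}|^2d\nu=\mathbf E\int f_{g_H}\overline{f_{g'_H}}\,d\nu\le q\,\|a\|^2\kappa^{2nsm}.$$

Take square roots, sum over the at most $4^M$ entries, and apply (1.3). □

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the block diagonal matrix with blocks $(\tau_t)_{t\in H}$, padded with zeros. Call $\tau_H$ *$R$-light* if

$$\prod_{i\le j}\frac{\sigma_i}R\le e^{kb}\qquad\text{for every }j\le k.$$

Every sub-tuple of an $R$-light tuple is $R$-light.

**Lemma 5 (Light Frequencies).**

1. *If $\tau_H$ is not $R$-light, then $\Pr(\|\omega_H(g,\tau)-Z\|_F\le R)\le e^{-\Gamma}$ for every fixed $Z$.*
2. *If $\tau_H$ is $R$-light, then at most $k$ blocks have $\|\tau_t\|_F>nRe^b$.*
3. *For $|H|\le k$, the $R$-light tuples are covered by $e^{14skb}$ balls of radius $nRe^b$.*

*Proof.* For a standard Gaussian $n\times j$ matrix $G$ with $j\le k$, the determinant of $G^TG$ is a product of independent variables $\chi^2_n,\dots,\chi^2_{n-j+1}$. Since $\mathbf E(\chi^2_p)^{-k}=1/\prod_{i\le k}(p-2i)\le1$ for $p>2k$,

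$$\mathbf E\det(G^TG)^{-k}\le1. \tag{2.4}$$

For part 1, rotational invariance shows that $\omega_H$ is distributed as $\sum_i\sigma_iu_iv_i^T$ with independent standard Gaussian vectors. Choose $j\le k$ violating lightness. Condition on the terms with $i>j$ and absorb them into $Z$. What remains is $GDG'^T$, with $D=\mathrm{diag}(\sigma_1,\dots,\sigma_j)$.

Given $G$, this matrix is a centered Gaussian. By Anderson's inequality [1], its probability of lying in a ball of radius $R$ is largest when the ball is centered at zero. In that case the product of its $j$ largest singular values satisfies

$$\det D\,\sqrt{\det(G^TG)\det(G'^TG')}\le R^j .$$

This forces $(\det(G^TG)\det(G'^TG'))^{-k}\ge e^{\Gamma}$. Markov's inequality and (2.4) give part 1.

Lightness with $j=k$ gives $\sigma_k\le Re^b$, which proves part 2.

For part 3, take the singular value decomposition of each block. Retain the rank one terms with $i\le k$ and $\sigma_i>R$. The remainder has norm at most $\sqrt{ks}\,Re^b$. For the retained terms put $q_i=\lceil\log_2(\sigma_i/R)\rceil\ge1$. Lightness gives $\sum q_i\le2kb$. There are at most $2^{2kb}$ such sequences, and at most $k^k\le e^{kb}$ assignments of the terms to blocks.

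A rank one $s\times s$ matrix of norm at most $2^qR$ has the form $xy^T$ with $\|x\|\le2^qR$ and $\|y\|\le1$. Nets of relative radius $2^{-q-1}$ for the two factors approximate it within $R$, using at most $(1+2^{q+2})^{2s}\le2^{8qs}$ points. The total number of centers is at most $2^{2kb}e^{kb}2^{16skb}\le e^{14skb}$. The total error is at most $kR+\sqrt{ks}\,Re^b\le nRe^b$. □

For $|G|\le k$, Lemmas 3 and 5 give a filter $\chi_G^R$ of norm at most $2e^{7skb}$ whose symbol is one whenever $\tau_G$ is $R$-light. Its symbol vanishes outside $e^{14skb}$ balls of radius $n^4Re^b$. For the empty set, take $\chi_\emptyset^R=1$.

### 2.3 Window Theorems

The following property says that a window has at most $k$ exceptional times, and that the other times contribute only low frequencies.

**Definition 6.** A window $I$ is *$(X,\eta)$-resolved* if there are filters $a_H$, indexed by the sets $H\subset I$ with $|H|\le k$, such that:

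- (a) $\sum_H\|a_H\|\le e^\Delta$.
- (b) The symbol of $a_H$ vanishes unless $\|\omega_{I\setminus H}\|_F\le X$ and $\tau_H\in\mathcal T_H$. Here $\mathcal T_H$ is a set, independent of $g$, that is covered by $e^\Delta$ balls of radius $X$.
- (c) $[1-\sum_Ha_H]\le\eta$.
- (d) $[a_Hh_t^X]\le\eta$ for every $H$ and every $t\in I\setminus H$.

**Lemma 7 (One Iteration).** *Every window $I=\{t\}$ is $(e^{2b},e^{2\Delta-\Gamma/4})$-resolved.*

*Proof.* Take $R=2n$, $a_{\{t\}}=\chi^R_{\{t\}}$ and $a_\emptyset=0$. Properties (a), (b) and (d) are immediate. For (c), apply Lemma 4 to $1-a_{\{t\}}$, with $r=0$ and $\mathcal S$ the set of frequencies that are not $R$-light.

Put $G=[U\ U']$ and $G'=[V\ V']$. These matrices have $2s\le k$ columns and almost surely have full column rank. In a collision they have norm at most $6\sqrt n$, and

$$\mathrm{diag}(\tau,-\tau')=G^+Z(G'^+)^T\quad\text{with }\|Z\|_F\le R.$$

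The product of the $j$ largest singular values is submultiplicative [9, Section 3.3]. For $G^+$ this product is at most $(6\sqrt n)^{2s}\det(G^TG)^{-1/2}$, and likewise for $G'^+$. Since $\tau$ is not $R$-light,

$$e^{kb}\le(36n)^{2s}\big(\det(G^TG)\det(G'^TG')\big)^{-1/2}.$$

By (2.4), this event has probability at most $(36n)^{4sk}e^{-\Gamma}\le e^{\Delta-\Gamma}$. Lemma 4 gives (c). □

Joining $K$ windows multiplies the number of exceptional times by $K$. The next lemma brings that number back to $k$ and restores the norm bound (a), at the price of a larger frequency threshold.

**Lemma 8 (Merging).** *Let $I$ be a union of at most $K$ consecutive disjoint windows $I_i$. Suppose each is $(X,\eta)$-resolved, where $X\ge1$ and $\eta\ge e^{-\Gamma/4}$. Then $I$ is $(e^{2b}X,e^{CK\Delta}\eta)$-resolved.*

*Proof.* Write $a\approx a'$ if $[a-a']\le e^{O(K\Delta)}\eta$, with an absolute implied constant. By (2.1), this relation is preserved under multiplication by a filter of norm $e^{O(K\Delta)}$ and under sums of $e^{O(K\Delta)}$ terms. Every multiplier and sum below has this size, and these operations are nested a bounded number of times.

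*Step 1: the product family.* For each $H\subset I$ meeting every $I_i$ in at most $k$ times, let $\pi_H$ be the product of the given filters $a_{H\cap I_i}$. Then $|H|\le m$, there are at most $e^\Delta$ such sets, and $\sum_H\|\pi_H\|\le e^{K\Delta}$. Telescoping (c) gives

$$1\approx\sum_H\pi_H. \tag{2.5}$$

Property (d) and (2.3) give

$$\pi_Hh_t^{X'}\approx0\qquad\text{for }t\notin H\text{ and }X'\ge3n^2X. \tag{2.6}$$

The symbol of $\pi_H$ vanishes unless $\|\omega_{I\setminus H}\|_F\le KX$ and $\tau_H\in\prod_i\mathcal T_{H\cap I_i}$.

*Step 2: only light frequencies matter.* Put $R=n^3X$. If $f$ is a filter of norm $e^{O(K\Delta)}$ whose symbol vanishes whenever $\tau_H$ is $R$-light, then

$$\pi_Hf\approx0. \tag{2.7}$$

To prove this, let $\mathcal S$ be the part of $\prod_i\mathcal T_{H\cap I_i}$ that is not $R$-light. It is covered by $e^{K\Delta}$ balls of radius $2\sqrt K X$ with centers in $\mathcal S$. By (2.2), a collision with $r=KX$ implies that two centers $\tau,\tau'$ satisfy

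$$\|\omega_H(g,\tau)-\omega_H(g',\tau')\|_F\le2KX+2n+36n\sqrt{mK}\,X\le R.$$

Condition on $g'$ and apply part 1 of Lemma 5 to each pair of centers. The collision probability is at most $e^{2K\Delta-\Gamma}$. Lemma 4 now gives $[\pi_Hf]\le\|f\|e^{2K\Delta-\Gamma/4}$, which is (2.7).

*Step 3: the new family.* Put $\rho=nRe^b$, and abbreviate $\ell_t=\ell_t^\rho$ and $h_t=h_t^\rho$. For $G\subset I$ with $|G|\le k$, let $v_G$ be the cutoff filter for the ball $\|\omega_{I\setminus G}\|_F\le n^5\rho$. Define

$$\Lambda_G=\sum_{J\subset I\setminus G,\ |J|\le m}(-1)^{|J|}h_J,\qquad a'_G=\chi_G^R\,v_G\,h_G\,\Lambda_G .$$

The filter $\Lambda_G$ is a truncated expansion of $\ell_{I\setminus G}$. The truncation keeps its norm small. Since $|I|\le nT$,

$$\sum_G\|a'_G\|\le(|I|+1)^k\cdot2e^{7skb}\cdot2\cdot3^k\cdot(3|I|+1)^m\le e^\Delta,$$

which is (a). The factors $\chi_G^R$ and $v_G$ give (b), because $n^4Re^b$ and $3n^7\rho$ are both at most $e^{2b}X$.

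*Step 4: properties (c) and (d).* Fix $H$. By (2.6), after multiplication by $\pi_H$ every term containing some $h_t$ with $t\notin H$ can be dropped. Thus

$$\pi_Ha'_G\approx0\qquad\text{if }G\not\subset H. \tag{2.8}$$

If $G\subset H$, the surviving terms of $\Lambda_G$ sum to $\ell_{H\setminus G}$, since $|H|\le m$. Where the symbol of $\pi_H\ell_{H\setminus G}$ is nonzero, (2.2) gives

$$\|\omega_{I\setminus G}\|_F\le KX+27mn^3\rho\le n^5\rho,$$

so $v_G$ can be replaced by $1$. By (2.7), $\chi_G^R$ can also be replaced by $1$. Therefore

$$\pi_Ha'_G\approx\pi_Hh_G\ell_{H\setminus G}\qquad\text{if }G\subset H. \tag{2.9}$$

For $G\subset H$ with $|G|>k$, part 2 of Lemma 5 and (2.7) give $\pi_Hh_G\ell_{H\setminus G}\approx0$. Consequently

$$\pi_H\sum_{|G|\le k}a'_G\approx\pi_H\sum_{G\subset H}h_G\ell_{H\setminus G}=\pi_H.$$

Summing over $H$ and using (2.5) on both sides proves (c).

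For (d), let $X'=e^{2b}X\ge3n^2\rho$ and $t\notin G$. By (2.5), it suffices to show that $\pi_Ha'_Gh_t^{X'}\approx0$ for each $H$. This follows from (2.6) if $t\notin H$, and from (2.8) if $G\not\subset H$. In the remaining case, the right side of (2.9) contains the factor $\ell_t$, and (2.3) applies. □

### 2.4 Smoothness Theorem

**Theorem 9 (Smoothness).** *Assume (1.2). Let $\Phi(A)$ be the probability that an instance of Algorithm 1 returns an output in a given Borel set. There are a set $\mathcal E\subset Q$ of volume at most $e^{-10n^2b_0}$ and a real function $\psi$ such that*

$$|\Phi(A)-\psi(A)|\le e^{-n/3}\qquad\text{for all }A\in Q\setminus\mathcal E,$$

*and $\psi$ is Lipschitz in the Frobenius norm with constant $L=e^{6000\,b_0d}$.*

*Proof.* Let $\phi(A)$ be the same probability with irregular runs discarded, so $|\Phi-\phi|\le2Te^{-n/2}$. Let $\alpha$ be the vector of probabilities that each final state produces an output in the given set. Multiply the last transition matrix on the right by $\alpha e_{w_0}^T$, which keeps the accepted runs and resets the state.

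Repeat this program $k+1$ times. The result is a program with the same states, on a window $I=I_1\cup\dots\cup I_{k+1}$ of length at most $nT$. If run $i$ is given the input $A_i$ and zero offsets, the $(w_0,w_0)$ entry of $F_I$ is $\prod_i\phi(A_i)$.

Apply Lemma 7, and then apply Lemma 8 $d$ times. Every window of length at most $K^d$ is $(X,\eta)$-resolved, with

$$X=e^{2b(d+1)},\qquad \eta=e^{O(dK\Delta)-\Gamma/4}.$$

This includes $I$, with filters $a_H$, and each $I_i$, with filters $a^i_G$. Use $\approx$ as in Lemma 8 with this $\eta$.

Let $v$ be the real measure on $\mathbb R^{n\times n}$ given by Lemma 3 for the ball of radius $n^5X$ about zero. Let $v_i$ be the filter that applies $v$ as a common shift on $I_i$. Put $f=\prod_{i=1}^{k+1}(1-v_i)$.

Fix $H\subset I$ with $|H|\le k$. Some run $I_i$ is disjoint from $H$. Property (c) for $I_i$, followed by property (d) for $I$, gives

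$$a_H\approx\sum_Ga_Ha_G^i\approx\sum_Ga_Ha_G^i\ell_G^X .$$

Where the symbol of $a_G^i\ell_G^X$ is nonzero, $\|\omega_{I_i}\|_F\le X+27kn^3X\le n^5X$. The symbol of $1-v_i$ vanishes there, so $a_Hf\approx0$. Summing over $H$ and using (c) for $I$ gives $f\approx0$. By (1.3), $[f]\le e^{-\Gamma/5}$.

Set $\psi=v*\phi$. Taking $z=0$ and the $(w_0,w_0)$ entry in the definition of $[f]$ yields

$$\int|\phi-\psi|^{k+1}d\nu\le e^{-\Gamma/5}.$$

Let $\mathcal E=\{A\in Q:|\phi(A)-\psi(A)|>e^{-n}\}$. Since $\Gamma/5\ge16n^2b_0$, Markov's inequality gives

$$\mathrm{vol}(\mathcal E)\le7^{n^2}e^{n(k+1)-\Gamma/5}\le e^{-10n^2b_0}.$$

On $Q\setminus\mathcal E$ we have $|\Phi-\psi|\le2Te^{-n/2}+e^{-n}\le e^{-n/3}$.

Finally, $|\psi|\le2$, and the Fourier transform of $\psi$ is supported in the ball of radius $3n^7X$. Bernstein's inequality bounds the gradient by the product of these two numbers, and $6n^7X\le e^{6bd}=L$. □

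## 3 Convergence Rates

### 3.1 Theoretical Lower Bounds

**Theorem 10 (Precision Bound).** *Assume (1.2). Suppose an instance of Algorithm 1 solves one of the following problems with probability at least $2/3$ on every indicated input.*

1. *Matrix approximation: return $A_{11}$ with error at most $\epsilon$, for $\|A-\frac12I_n\|_F\le\frac1{10}$.*
2. *Inverse approximation: return $x$ with $\|x-A^{-1}e_1\|\le\epsilon$, for the same inputs. Their condition number is at most $3/2$.*
3. *Low rank approximation: for a fixed $1\le l<n$, return $B$ of rank at most $l$ with $\|A-B\|_F^2\le(1+\epsilon^2)\|A-A_l\|_F^2$, for $\|A-\frac12\mathrm{diag}(I_l,0)\|_F\le\frac1{10}$.*
4. *Ill-conditioned systems: return $x$ with $\|x-A^{-1}e_1\|\le\frac12\|A^{-1}e_1\|$, for all $A\in Q$ with condition number at most $1/\epsilon$.*

*Then*

$$\log\frac1\epsilon\le C\Big(\log n+\frac M{n^2}+Ks\log\kappa\Big)\frac{\log(nT)}{\log K}. \tag{3.1}$$

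*Proof.* Suppose $\Phi\ge2/3$ on a set $\mathcal D\subset Q$. Suppose also that a translation, or a scaling by a factor at least one, moves each $A\in\mathcal D$ by at most $1/(20L)$ to a point of $Q$ where $\Phi\le1/3$. By Theorem 9, either $A$ or its image lies in $\mathcal E$. Hence

$$\mathrm{vol}(\mathcal D)\le2e^{-10n^2b_0}. \tag{3.2}$$

It suffices to contradict (3.2) when $\epsilon\le\epsilon_0:=1/(80n^2L)$. Note that $\log(1/\epsilon_0)=O(b_0n^{1/5})$.

*Problems 1 to 3.* The output determines a scalar $\theta(A)$ within $\epsilon$. Take $\theta=A_{11}$, $\theta=(A^{-1})_{11}$ and $\theta=\|A\|_2$ respectively. For problem 3 this follows from $\|A-A_l\|_F\le1$ and Mirsky's inequality,

$$\|A-B\|_F^2\ge\sum_i(\sigma_i(A)-\sigma_i(B))^2\ge\|A-A_l\|_F^2+(\|A\|_2-\|B\|_2)^2.$$

Put $\delta=1/(20nL)$. Let $\mathcal B$ be the ball of radius $1/20$ concentric with the input ball. For $A\in\mathcal B$, the matrix $(1+\delta)A$ is a valid input within distance $1/(20L)$ of $A$. In each case $\theta$ is homogeneous of degree $\pm1$ and lies between $0.4$ and $2.5$. Hence

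$$|\theta(A)|\le n,\qquad|\theta((1+\delta)A)-\theta(A)|\ge\delta/n=4\epsilon_0. \tag{3.3}$$

The ball $\mathcal B$ contains a cube of side $1/(10n)$. For some interval $J$ of length $\epsilon_0$, the set $\mathcal D=\{A\in\mathcal B:\theta(A)\in J\}$ therefore has volume at least $(10n)^{-n^2}\epsilon_0/(3n)$. Let $\Phi$ be the probability that the estimate of $\theta$ lies within $\epsilon_0$ of $J$. Then $\Phi\ge2/3$ on $\mathcal D$ and $\Phi\le1/3$ on $(1+\delta)\mathcal D$. This contradicts (3.2).

*Problem 4.* Put $\delta=1/(400L)$ and write

$$A=\begin{pmatrix}\alpha&r^T\\ y&D\end{pmatrix},\qquad\zeta=\alpha-r^TD^{-1}y.$$

Let $\mathcal D$ consist of the matrices with $\zeta\in[\delta,2\delta]$ whose entries other than $\alpha$ are within $1/(10n)$ of those of $\frac12I_n$. Its volume is $\delta(5n)^{1-n^2}$. Compare it with $\mathcal D+20\delta e_1e_1^T$.

On both sets, $\|A\|_2\le1$, $\|D^{-1}\|_2\le2.5$ and $\|r\|,\|y\|\le0.1$. Block inversion shows that the condition number is at most $2/\delta\le1/\epsilon$, and that $1\le\zeta\|A^{-1}e_1\|\le1.1$. A correct output therefore has $\|x\|\ge1/(4\delta)$ on the first set and $\|x\|<1/(4\delta)$ on the second. This again contradicts (3.2). □

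The next corollary treats the symmetric sub-samples used for Hessians in [2].

**Corollary 11 (Symmetric Sub-Samples).** *Assume (1.2) and $\kappa=1$. The bound (3.1) also holds for algorithms that read $W$ and $W^TSW$, with fresh $W\sim\mathcal N(0,1)^{2n\times s}$. Here $S$ ranges over the symmetric matrices of order $2n$ with eigenvalues in $[0.4,1.6]$. The task may be to find $S_{1,n+1}$, $S^{-1}e_1$ or $\lambda_{\max}(S)$ within $\epsilon$, with probability at least $2/3$.*

*Proof.* For $\|A-\frac12I_n\|_F\le\frac1{10}$, take

$$S=\begin{pmatrix}I_n&A\\A^T&I_n\end{pmatrix},\qquad W=\begin{pmatrix}U\\V\end{pmatrix}.$$

Then $W^TSW$ is determined by $U$, $V$ and $U^TAV$. The three tasks determine $A_{11}$, $\sum_{j\ge0}e_1^T(AA^T)^je_1$ and $1+\|A\|_2$ respectively. Each of these satisfies (3.3), so the preceding proof applies. □

### 3.2 Attainable Rates

The following elementary constructions are included for comparison. Part 2 is the method of [2], and part 4 is a block Kaczmarz iteration [8].

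**Proposition 12 (Upper Bounds).** *For large $n$, $A\in Q$ and $\epsilon\le1/n$, the entry $A_{11}$ can be found within $\epsilon$, with probability at least $2/3$, in each of these settings.*

1. *$\kappa=1$, $M=O(\log(1/\epsilon))$ and $T=O(n^2/\epsilon^2)$.*
2. *$\kappa=1$, $M=O(n^2\log(1/\epsilon))$ and $T=O((n/s)^2\log(1/\epsilon))$.*
3. *$s=1$, $\kappa\ge n^2$, $M=O(n\log^2(1/\epsilon))$ and $\log T=O(1+\log(1/\epsilon)/\log\kappa)$.*
4. *Isotropic samples $AV$ in place of sub-samples, $M=O(n\log(1/\epsilon))$ and $T=O((n/s)\log(1/\epsilon))$.*

*Proof.* For part 1, let $u,v$ be the first columns of $U,V$. The variable $u_1v_1\,u^TAv$ has mean $A_{11}$ and second moment at most $9n^2$. Round each value to a multiple of $\epsilon/2$ and average. With high probability the running sum stays polynomially bounded in $1/\epsilon$.

For part 2, run (1.1). After each step, clip the entries to $[-1,1]$ and round them to a grid of spacing $\epsilon/(10n^3)$. Clipping does not increase the error. By Minkowski's inequality, the accumulated rounding adds at most $\epsilon/5$ to the root mean square error. Markov's inequality finishes the proof.

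Part 4 is the same argument for the first row $a^T$ of $A$. The update $x\leftarrow x+VV^+(a-x)$ is computable from $V$ and $AV$, and it contracts the mean square error by $1-s/n$.

For part 3, consider the task of evaluating $x^TAy$. Choose $\Sigma_1$ with eigenvalue $1$ along $x$ and $\kappa^{-1}$ elsewhere, and choose $\Sigma_2$ similarly for $y$. With probability at least $1/2$, the directions can be rescaled to $u=x+x'$ and $v=y+y'$, where $\|x'\|/\|x\|$ and $\|y'\|/\|y\|$ are at most $10\sqrt{n/\kappa}$. Repeat until this happens, and use

$$x^TAy=u^TAv-x'^TAv-x^TAy'.$$

The two new tasks satisfy $\|x'\|\|v\|+\|x\|\|y'\|\le\kappa^{-1/5}\|x\|\|y\|$.

Start from $x=y=e_1$ and recurse to depth $j=\lceil15\log(1/\epsilon)/\log\kappa\rceil$. The neglected terms total at most $n\epsilon^3\le\epsilon/2$, and $O(2^j)$ iterations suffice with probability at least $2/3$. Depth first evaluation stores $O(j)$ vectors. Rounding to $O(\log(1/\epsilon))$ bits per entry keeps the total rounding error below $\epsilon/2$. □

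**Corollary 13 (Optimal Number of Digits).** *Under (1.2), the following hold for each problem in Theorem 10.*

1. *If $\kappa=1$ and $M\le n^2\log n$, then $\epsilon\ge(nT)^{-C/\beta}$.*
2. *If $\kappa=1$, $T\le n^p$ for a fixed $p\ge1$, and $\epsilon\le n^{-Cp/\beta}$, then $M\ge(c\beta/p)\,n^2\log(1/\epsilon)$.*
3. *If $s=1$, $\kappa\ge n^2$, $M\le n^2\log n$ and $T\ge n$, then $\log(1/\epsilon)\le C\log\kappa\,\log T$.*

*Proof.* Apply (3.1) with $K=\lfloor n^{\beta/4}\rfloor$ for parts 1 and 2, and with $K=2$ for part 3. □

**Remark 14.** For the entry problem and fixed $\beta$ and $p$, parts 1 to 3 of Proposition 12 match these bounds on $\log(1/\epsilon)$ up to constant factors, whenever their storage and iterations fit the stated budgets. For part 1 it is enough that $T\ge n^5$ and $M\ge C\log T$.

## 4 Conclusions and Future Works

### 4.1 Conclusions

In the range (1.2), isotropic sub-sampled algorithms with at most $n^2\log n$ bits converge only polynomially on general inputs. No choice of compression, weights or update restores the linear rate (1.1). To compute even one entry to many digits in polynomially many iterations, an algorithm needs a constant fraction of the storage required to hold every entry to that precision.

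One-sided samples have no such limitation for this task. Sub-samples therefore have the smaller data footprint per iteration, but at high accuracy they require $\Omega(n)$ times as much storage to finish in polynomially many iterations.

### 4.2 Future Works

The exponent of the polynomial rate is not determined here. Averaging gives $T^{-1/2}$, while Corollary 13 excludes only rates faster than $T^{-C/\beta}$. It is natural to conjecture that $1/2$ is the correct exponent for isotropic sampling with subquadratic storage.

Two other questions remain open. The first is whether the theorem extends to $s$ equal to a small constant multiple of $n$. The second is whether the factor $s$ can be removed from the adaptive term $Ks\log\kappa$.
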